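# Aubin Continuity and Lipschitzian Localization at Stationary Points in Optimization and Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For several canonically perturbed infinite-dimensional optimality systems, we prove that Aubin continuity of the solution map implies a Lipschitzian localization, whether or not the reference point is optimal. The main application is optimal control in the $L^\infty$ setting with a $C^2$-cone reducible terminal constraint. We allow either (a) mixed equalities and inequalities together with pure state constraints perturbed in $W^{1,\infty}$, or (b) a mixed constraint with values in any $C^2$-cone reducible convex set, without pure state constraints. The equivalence also holds for programs in Banach spaces with a $C^2$-cone reducible constraint set. For control problems with only mixed and terminal equalities and inequalities, both properties are characterized by surjectivity and a second-order condition that admits indefinite Hessians. At a local minimizer this condition becomes the strong second-order sufficient condition.

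**Mathematics Subject Classifications (2020):** 49K40, 49J53, 90C31.

**Key words:** Aubin property, strong regularity, optimal control, state constraints, cone reducible sets.

## 1. Introduction

This paper concerns the question of when an Aubin continuous optimality map must be locally single-valued. Dontchev, Hager, Malanowski and Veliov [8, Theorems 4.1 and 5.1] proved that this is so for a Hilbert space program with finitely many inequalities and for an optimal control problem with inequality control constraints. Both theorems assume that *every* stationary point near the reference point is a local minimizer of its perturbed problem. We remove this assumption and admit nonpolyhedral, terminal and state constraints.

Much is known in finite dimensions. Dontchev and Rockafellar [10] settled the polyhedral case. Second-order cone and semidefinite programs were treated at local minimizers in [5, 4]. Ma and Sun [13] proved the equivalence for generalized equations over $C^2$-cone reducible sets, with no optimality assumption, and showed that it can fail for other convex sets. Composite and definable problems are studied in [12, 15].

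The proof in [13] uses the Brouwer degree and a descent on dimension. Its conclusion is false for general infinite-dimensional equations, as the backward shift on $\ell^2$ shows. In optimal control, Lipschitzian stability of minimizers is characterized in [9, 8] for control constraints and in [14] for mixed constraints. Sufficient conditions under state constraints are given in [7], and the relation between pointwise and functional regularity is examined in [6].

Our argument uses the symmetry of the Hessian of the Lagrangian. Symmetry attaches a potential to each solution, and the difference between the potentials of two solutions is monotone as the normal vector of one of them shrinks to zero. In Section 2 this gives uniqueness for symmetric variational inequalities in paired Banach spaces whose reference normal is zero or, more generally, "removable". Section 3 gives a second-order criterion for conic problems in Hilbert spaces. Section 4 treats programs in Banach spaces with a cone reducible constraint set.

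Section 5 contains the main results. Theorem 5.1 proves the equivalence at an arbitrary extremal in the cases (a) and (b) of the abstract. It assumes neither strict complementarity, nor continuity of the control, nor any structure of the contact set. The combination of state constraints with general nonpolyhedral mixed constraints is not covered. Theorem 5.2 gives an explicit characterization when the only constraints are mixed and terminal equalities and inequalities.

## 2. Symmetric Variational Inequalities

A set-valued map $\Sigma$ is *Aubin continuous* at $(v_0,z_0)\in\operatorname{graph}\Sigma$ with constant $M$ if, for all $v,v'$ near $v_0$ and all $z\in\Sigma(v)$ near $z_0$, some $z'\in\Sigma(v')$ satisfies $\|z'-z\|\le M\|v'-v\|$. It has a *Lipschitzian localization* there if, for some neighborhood $U$ of $z_0$, the map $v\mapsto\Sigma(v)\cap U$ is single-valued and Lipschitz near $v_0$.

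We use three known facts; see [8, Sections 2 and 3] and [16]. In them, $F$ is a map between Banach spaces with closed graph.

**PROPERTY 2.1.** If $\Sigma$ is Aubin continuous and locally has at most one value, then it has a Lipschitzian localization with the same constant.

**PROPERTY 2.2.** Near $(z_0,\pi_0)$, let $f(z,\pi)$ have a jointly continuous derivative in $z$ and be Lipschitz in $\pi$ uniformly in $z$. Then each of the two properties holds for $(\pi,v)\mapsto\{z\mid v\in f(z,\pi)+F(z)\}$ at $((\pi_0,v_0),z_0)$ if and only if it holds for $(f(z_0,\pi_0)+\nabla_zf(z_0,\pi_0)(\cdot-z_0)+F)^{-1}$ at $(v_0,z_0)$.

**PROPERTY 2.3.** If $F^{-1}$ has either property at $(v_0,z_0)$ with constant $M$, and $T$ is linear with $M\|T\|<1$, then $(F+T)^{-1}$ has it at $(v_0+Tz_0,z_0)$ with any constant exceeding $M/(1-M\|T\|)$.

Real Banach spaces $V$ and $Z$ are *paired* if a bounded bilinear form $\langle v,z\rangle$ is given that separates the points of both. The form need not determine the norms; an example is $V=Z=L^\infty$ with $\int vz\,dt$. In this section products carry the maximum norm.

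Let $A\colon Z\to V$ be bounded, linear and *symmetric*, that is, $\langle Az,z'\rangle=\langle Az',z\rangle$. For a convex set $C\subset Z$ and $z\in C$ put
$$N_C(z)=\{n\in V\mid \langle n,z'-z\rangle\le0\ \text{ for all } z'\in C\},$$
and let $N_C(z)=\emptyset$ for $z\notin C$. Define
$$\Sigma_C(v)=\{z\mid v\in Az+N_C(z)\},\qquad w(z,v)=\langle v,z\rangle-\tfrac12\langle Az,z\rangle .$$

For a convex set $C'\subset C$, let $C'^{\perp}$ consist of those $m\in V$ for which $\langle m,\cdot\rangle$ is constant on $C'$. We say that $\bar n\in V$ *$\delta$-confines to $C'$* if $n\in N_C(z)$ and $\|n-\bar n\|\le\delta$ imply $z\in C'$.

**DEFINITION 2.1.** A vector $n_0\in V$ is *removable* for $C$ if there is $\kappa\ge1$ such that, for each $\varepsilon>0$, some convex $C'\subset C$ and some $\delta>0$ satisfy:

- (R1) $n_0$ $\delta$-confines to $C'$, and $\operatorname{dist}(n_0,C'^\perp)\le\varepsilon$;
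- (R2) whenever $n\in N_{C'}(z)$, there is $\bar n\in N_C(z)\cap(n+C'^\perp)$ that $\delta$-confines to $C'$ and satisfies $\|\bar n-n_0\|\le\kappa(\|n\|+\varepsilon)$.

The zero vector is removable for every $C$: take $C'=C$ and $\bar n=n$. Removability passes to finite products.

**THEOREM 2.1.** *Let $A$ be symmetric and let $n_0\in N_C(z_0)$ be removable. If $\Sigma_C$ is Aubin continuous at $(Az_0+n_0,z_0)$, then it has a Lipschitzian localization there.*

The proof rests on two lemmas.

**LEMMA 2.1.** *If $z\in\Sigma_C(v)$, $z'\in\Sigma_C(v+d)$ and $\|z'-z\|\le M\|d\|$, then*
$$|w(z',v+d)-w(z,v)-\langle d,z\rangle|\le\beta\|d\|^2,$$
*where $\beta$ depends only on $M$, $\|A\|$ and the pairing.*

*Proof.* Put $\eta=z'-z$, $n=v-Az$ and $n'=v+d-Az'$. By symmetry, the expression to be estimated equals $\langle n',\eta\rangle+\frac12\langle A\eta,\eta\rangle$. Moreover,
$$0\le\langle n',\eta\rangle\le\langle n'-n,\eta\rangle=\langle d-A\eta,\eta\rangle.\qquad\square$$

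**LEMMA 2.2.** *Let $a,\delta,M>0$, and assume:*

(L) *if $n\in N_C(z)$, $\|z-z_0\|\le a$, $\|n\|\le a$ and $\|d\|\le\delta$, then some $z'\in\Sigma_C(Az+n+d)$ satisfies $\|z'-z\|\le M\|d\|$.*

*Put $L=1+M+M\|A\|$ and $r=a/(1+L)$. Then for each $v$ at most one $z\in\Sigma_C(v)$ satisfies*
$$\|z-z_0\|<r,\qquad\|v-Az\|<r.\tag{1}$$

*Proof.* In each application of (L), the point and its normal both move by at most $L\|d\|$.

*Step 1: if $z_1\in C$, $z_2\in\Sigma_C(Az_1)$ and $\|z_2-z_0\|\le a$, then $z_2=z_1$.* Put $\eta=z_1-z_2$, so that $A\eta\in N_C(z_2)$. Fix $d\in V$ and apply (L) to the pair $(z_2,0)$ and the increment $td$, with $t>0$ small. We obtain $n'\in N_C(z')$ with $A(z'-z_2)+n'=td$ and $\|z'-z_2\|+\|n'\|=O(t)$. By symmetry,
$$t\langle d,\eta\rangle=\langle A\eta,z'-z_2\rangle+\langle n',z_1-z'\rangle+\langle n',z'-z_2\rangle .$$
The first two terms are nonpositive and the third is $O(t^2)$. Hence $\langle d,\eta\rangle\le0$ for all $d$, and $\eta=0$.

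*Step 2: if $z_1,z_2\in\Sigma_C(v)$ satisfy (1), then $w(z_1,v)=w(z_2,v)$.* Put $n_1=v-Az_1$. For a large integer $N$ let $v_j=v-(j/N)n_1$, $0\le j\le N$. Starting from $\zeta_0=z_2$, use (L) to choose $\zeta_j\in\Sigma_C(v_j)$ with $\|\zeta_{j+1}-\zeta_j\|\le M\|n_1\|/N$. This is possible because $\|\zeta_j-z_0\|$ and $\|v_j-A\zeta_j\|$ stay below $r+Lr=a$.

Since $v_N=Az_1$, Step 1 gives $\zeta_N=z_1$. Since $n_1\in N_C(z_1)$, we have $\langle n_1,\zeta_j\rangle\le\langle n_1,z_1\rangle$. Summing the estimates of Lemma 2.1, we get
$$w(z_1,Az_1)-w(z_2,v)\ge-\langle n_1,z_1\rangle-\beta r^2/N .$$
But $w(z_1,Az_1)+\langle n_1,z_1\rangle=w(z_1,v)$. Letting $N\to\infty$ yields $w(z_1,v)\ge w(z_2,v)$. Interchanging $z_1$ and $z_2$ gives equality.

*Step 3.* Let $z_1,z_2$ be as in Step 2 and let $d\in V$. For small $t>0$, (L) provides $z_i^t\in\Sigma_C(v+td)$ with $\|z_i^t-z_i\|\le Mt\|d\|$. These points satisfy (1) for $v+td$, so their potentials agree as well. Lemma 2.1 now gives $t\langle d,z_1-z_2\rangle=O(t^2)$. Since $d$ is arbitrary, $z_1=z_2$. □

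*Proof of Theorem 2.1.* Aubin continuity amounts to the existence of $\rho,M>0$ such that
$$\begin{gathered}n\in N_C(z),\quad \|z-z_0\|\le\rho,\quad\|n-n_0\|\le\rho,\quad\|d\|\le\rho\\ \Longrightarrow\quad \|z'-z\|\le M\|d\|\ \text{ for some }z'\in\Sigma_C(Az+n+d).\end{gathered}\tag{2}$$
Put $a=\rho/(2\kappa)$ and define $L$ and $r$ as in Lemma 2.2. Fix $\varepsilon<r/2$ and take $C',\delta$ from Definition 2.1.

We verify (L) for $C'$, with $\min\{\rho,\delta/L\}$ in place of $\delta$. Let $n\in N_{C'}(z)$, $\|z-z_0\|\le a$ and $\|n\|\le a$. The vector $\bar n$ of (R2) lies within $\rho$ of $n_0$. So (2) gives $z'$ with $\|z'-z\|\le M\|d\|$ and
$$n':=\bar n+d-A(z'-z)\in N_C(z').$$
As $\|n'-\bar n\|\le\delta$, we have $z'\in C'$. Hence $n'-(\bar n-n)\in N_{C'}(z')$, that is, $z'\in\Sigma_{C'}(Az+n+d)$.

Choose $m\in C'^\perp$ with $\|n_0-m\|<r/2$. Let $z\in\Sigma_C(v)$ satisfy $\|z-z_0\|<r$ and $\|v-Az-n_0\|<\min\{\delta,r/2\}$. By (R1), $z\in\Sigma_{C'}(v-m)$, and $\|v-m-Az\|<r$. By Lemma 2.2 there is at most one such $z$. Property 2.1 completes the proof. □

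We now pass to optimality systems. Let $(X',X)$ and $(Y,\Lambda)$ be paired, let $Q\colon X\to X'$ be symmetric, and let $B\colon X\to Y$ be bounded with a bounded adjoint $B^*\colon\Lambda\to X'$. For a closed set $\Gamma\subset Y\times\Lambda$, consider the system
$$p+Qx+B^*y=0,\qquad(Bx+b,\,y)\in\Gamma\tag{3}$$
in the unknown $z=(x,y)$, with parameter $v=(p,b)$. Equivalently,
$$v=Az+(0,s),\quad (s,y)\in\Gamma,\qquad\text{where }A=-\begin{bmatrix}Q&B^*\\B&0\end{bmatrix}.\tag{4}$$

**DEFINITION 2.2.** The set $\Gamma$ is *reducible* at $(s_0,y_0)\in\Gamma$ if there exist a closed convex $C\subset\Lambda$, a removable $\sigma_0\in N_C(y_0)$, a bounded symmetric $S\colon Y\to\Lambda$, and a $C^1$ map $\Psi$ from a neighborhood of $(s_0,y_0)$ into $Y\times\Lambda$ such that
$$\Psi(s_0,y_0)=(\sigma_0,y_0),\qquad\Psi'(s_0,y_0)(s,y)=(s,\,y-Ss),$$
and such that, in this neighborhood, $(s,y)\in\Gamma$ exactly when $(\sigma,\lambda)=\Psi(s,y)$ satisfies $\sigma\in N_C(\lambda)$.

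Finite products of reducible sets are reducible.

**COROLLARY 2.1.** *Let $(x_0,y_0)$ solve (3) for $(p_0,b_0)$, and let $\Gamma$ be reducible at $(Bx_0+b_0,y_0)$. If the solution map of (3) is Aubin continuous at this point, then it has a Lipschitzian localization there.*

*Proof.* Adjoining $s=Bx+b$ to the unknowns affects neither property, and neither does the local diffeomorphism $\Psi$. In the variables $(x,\sigma,\lambda)$, the system says that $(p,b)$ is the value of a $C^1$ function at a point of the closed set $\{\sigma\in N_C(\lambda)\}$. Apply Property 2.2, with $F$ equal to $\{0\}$ on this set and empty elsewhere. Writing $\Delta$ for deviations from the reference values, we arrive at
$$\Delta p=-Q\Delta x-B^*(\Delta\lambda+S\Delta\sigma),\qquad\Delta b=\Delta\sigma-B\Delta x,\qquad\sigma\in N_C(\lambda).$$
Given the second equation, the first is equivalent to
$$\Delta p+B^*S\Delta b=-(Q+B^*SB)\Delta x-B^*\Delta\lambda .$$
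After an invertible affine change of parameters, this is a symmetric variational inequality over $X\times C$. Its reference normal $(0,\sigma_0)$ is removable, so Theorem 2.1 applies. □

## 3. A Second-Order Condition

In this section $X=X'$ and $Y=\Lambda$ are Hilbert spaces, $D\subset Y$ is a closed convex cone, $C=X\times D$, and $A$ is given by (4). Put $Y_1=\overline{D-D}$, $Y_0=D\cap(-D)$ and
$$U_-=\{x\mid Bx\perp Y_1\},\qquad U_+=\{x\mid Bx\perp Y_0\},\qquad U_*=\{x\in U_+\mid Qx\perp U_-\}.$$
We call $Q$ *coercive* on a subspace if $\langle Qx,x\rangle\ge\gamma\|x\|^2$ there for some $\gamma>0$. Consider the conditions:

- (S) *The orthogonal projection of $BX$ onto $Y_1$ is all of $Y_1$.*
- (N) *The compression of $Q$ to $U_-$ is invertible, and $Q$ is coercive on $U_*$.*

Condition (N) is a symmetric form of Robinson's Schur complement condition [16].

**THEOREM 3.1.** *The map $(A+N_C)^{-1}$ is single-valued and Lipschitz on $X\times Y$ if and only if* (S) *and* (N) *hold.*

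*Proof.* The cones $N_D(y)$ are invariant under translation by $Y_1^\perp$, so we may assume $Y=Y_1$. Then $C-C$ is dense. By Brezzi's theorem [3], $A$ is invertible exactly when (S) and the first half of (N) hold.

If $(A+N_C)^{-1}$ is single-valued and Lipschitz, it maps $Az$ to $z$ for $z\in C$. The self-adjoint operator $A$ is then bounded below on $C-C$, hence invertible. So in both directions we may assume that $R=A^{-1}$ exists. With $n=v-Az$ and $\zeta=Rv$, the inclusion becomes
$$\zeta\in Rn+N_{C^\circ}(n).\tag{5}$$

The polar cone $C^\circ$ spans a dense subspace of $P=\{0\}\times Y_0^\perp$. For $n=(0,s)\in P$, the vector $(x,y)=Rn$ satisfies $Qx=-B^*y$ and $Bx=-s$. The range of $B^*$ is $U_-^\perp$, so $n\mapsto x$ is an isomorphism of $P$ onto $U_*$. Also $\langle Rn,n\rangle=\langle Qx,x\rangle$. Thus the second half of (N) says that $R$ is coercive on $P$. In that case (5) has a unique solution, Lipschitz in $\zeta$, by the Lions–Stampacchia theorem.

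Conversely, suppose that (5) has a unique solution $n(\zeta)$, Lipschitz in $\zeta$. By Lemma 2.1, the function
$$\phi(\zeta)=\langle\zeta,n(\zeta)\rangle-\tfrac12\langle Rn(\zeta),n(\zeta)\rangle$$
has gradient $n(\zeta)\in C^\circ$. It vanishes on $C$ and is nondecreasing in the directions of $-C$. Hence $\phi\ge0$ on $C-C$, and so everywhere. Taking $\zeta=Rn$ shows that $\langle Rn,n\rangle\ge0$ for $n\in C^\circ$.

By the contraction principle, our hypothesis on (5) persists for $R_\varepsilon=R-\varepsilon I$ when $\varepsilon>0$ is small. The preceding argument, applied to $R_{2\varepsilon}$, gives $\langle R_\varepsilon n,n\rangle\ge\varepsilon\|n\|^2$ on $C^\circ$.

Fix $\bar n\in C^\circ$. The function $\frac12\langle R_\varepsilon(n-\bar n),n-\bar n\rangle$ is then bounded below on $C^\circ$. Ekeland's principle gives a minimizing sequence $n_k$ and vectors $e_k\to0$ with $R_\varepsilon\bar n+e_k\in R_\varepsilon n_k+N_{C^\circ}(n_k)$. Therefore $n_k\to\bar n$, and the infimum is zero. (This step is modeled on arguments for tilt stability; cf. [11].) Thus $R_\varepsilon\ge0$ on $C^\circ-C^\circ$, and $R$ is coercive on $P$. □

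*Remark 3.1.* If $Q\ge0$ on $U_-$, then (N) is equivalent to

- (SSOSC) *$Q$ is coercive on $U_+$.*

Indeed, under (N) the space $U_+$ is the $Q$-orthogonal sum of $U_-$ and $U_*$, and a nonnegative invertible compression is coercive. The converse is clear. A finite-dimensional relative is the lineality principle of [15].

## 4. Mathematical Programming

Let $X,Y$ be Banach spaces and let $K\subset Y$ be closed and convex. Consider the problem
$$\text{minimize } g_0(x,u)+\langle p,x\rangle\quad\text{subject to}\quad g(x,u)+b\in K,\tag{6}$$
where $p\in X^*$, $b\in Y$, and $u$ ranges in a metric space. Near the reference point, we assume that $g_0$ and $g$ have jointly continuous first and second derivatives in $x$, and that $g$, $\nabla_xg_0$, $\nabla_xg$ are Lipschitz in $u$ uniformly in $x$.

Let $S_{\rm KKT}(u,p,b)$ be the set of $(x,y)\in X\times Y^*$ with
$$p+\nabla_xg_0(x,u)+\nabla_xg(x,u)^*y=0,\qquad y\in N_K(g(x,u)+b).$$
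Fix $(u_0,p_0,b_0,x_0,y_0)$ in its graph and put $s_0=g(x_0,u_0)+b_0$.

We call $K$ *$C^2$-cone reducible* at $s_0$ if there are a closed convex cone $\mathcal D\subset Y$ and a $C^2$ diffeomorphism $\Xi$ of a neighborhood $U$ of $s_0$ onto an open subset of $Y$ such that
$$\Xi(s_0)=0,\qquad \Xi'(s_0)=I,\qquad K\cap U=\Xi^{-1}(\mathcal D).$$
In finite dimensions this is the notion of [1, Definition 3.135]; see [13, Lemma 2.8]. Polyhedra, second-order cones and cones of semidefinite matrices have this property at every point. Every closed convex cone has it at its vertex.

**THEOREM 4.1.** *Let $K$ be $C^2$-cone reducible at $s_0$. Then the following are equivalent at the reference point:*

(i) *$S_{\rm KKT}$ is Aubin continuous;*

(ii) *$S_{\rm KKT}$ has a Lipschitzian localization.*

In finite dimensions this equivalence is due to Ma and Sun [13]. Lifting $\Xi$ to the graph of $N_K$, as in (7) below, is also a step of their proof. Here no compactness or Fredholm property is required.

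*Proof.* By Property 2.2 we may pass to (3), with $Q=\nabla^2_{xx}(g_0+\langle y_0,g\rangle)$ and $B=\nabla_xg$ at $(x_0,u_0)$, and with $\Gamma=\operatorname{graph}N_K$. Since $\Xi'(s)$ maps the tangent cone $T_K(s)$ onto $T_{\mathcal D}(\Xi(s))$, we have $N_K(s)=\Xi'(s)^*N_{\mathcal D}(\Xi(s))$. Moreover, $\lambda\in N_{\mathcal D}(\sigma)$ is equivalent to $\sigma\in N_{\mathcal D^\circ}(\lambda)$. Hence
$$\Psi(s,y)=\big(\Xi(s),\,(\Xi'(s)^*)^{-1}y\big)\tag{7}$$
satisfies Definition 2.2 with $C=\mathcal D^\circ$, $\sigma_0=0$ and $S=\nabla^2\langle y_0,\Xi\rangle(s_0)$. Corollary 2.1 gives (i) ⇒ (ii). The converse is immediate. □

*Remark 4.1.* Let $X$ be a Hilbert space and $K=\mathbf R^m_-$, as in [8, Theorem 4.1]. Let $D$ be the product of the factors $\mathbf R$, $\mathbf R_+$, $\{0\}$ for the strongly active, weakly active and inactive constraints, respectively. Near $(s_0,y_0)$, the set $\Gamma$ is a translate of $\{(s,y)\mid s\in N_D(y)\}$. By homogeneity and Theorem 3.1, (i) and (ii) are equivalent to (S) and (N). If $x_0$ is a local solution of (6) and (S) holds, the second-order necessary condition gives $Q\ge0$ on $U_-$. Then (N) reduces to (SSOSC).

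## 5. Optimal Control

From now on $x$ is the state and $u$ is the control. We consider the problem
$$\begin{aligned}(\mathrm O)_p\quad&\text{minimize }\ \varphi_0(x(1),h)+\int_0^1[\varphi(x,u,h)+\vartheta^{\mathsf T}u+\psi^{\mathsf T}x]\,dt\\&\text{subject to }\ \dot x=f(x,u,h)-\xi,\quad x(0)=0,\quad x\in W^{1,\infty},\ u\in L^\infty,\\&\qquad g(x(t),u(t),h)+\chi_1(t)\in K\ \text{ a.e.},\qquad e(x(1),h)+\chi_2\in K_1,\\&\qquad c(x(t),h)+\chi_3(t)\le0\ \text{ for all }t\in[0,1].\end{aligned}$$
The sets $K\subset\mathbf R^k$ and $K_1\subset\mathbf R^l$ are closed and convex. The functions $\varphi_0,\varphi,f,g,e$ are $C^2$, and $c$ is $C^3$; all act between Euclidean spaces. The parameter $p$ consists of the vectors $h,\chi_2$, the functions $\xi,\psi,\vartheta,\chi_1\in L^\infty$, and $\chi_3\in W^{1,\infty}$. The problem of [8] is the case where $\varphi_0,e,c$ are absent, $g$ does not depend on $x$, and $K=\mathbf R^k_-$.

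The multiplier of the state constraint is a vector $\omega$ of nonnegative measures. As is usual for first-order state constraints (cf. [7]), we use its integrated form $\mu(t)=\omega((t,1])$. We identify $\omega$ with the pair $(\omega([0,1]),\mu)$ and measure $\mu$ in $L^\infty$. For $s\in W^{1,\infty}$,
$$\int s^{\mathsf T}d\omega=\omega([0,1])^{\mathsf T}s(0)+\int_0^1\mu^{\mathsf T}\dot s\,dt.\tag{8}$$
Componentwise, the right side pairs $W^{1,\infty}$ with $\mathbf R\times L^\infty$. In the latter space the nonnegative measures form a closed convex cone.

Put
$$H=\varphi+(q+\nabla_xc^{\mathsf T}\mu)^{\mathsf T}(f-\xi)+\nu^{\mathsf T}g .$$
Let $S_{\rm P}(p)$ be the set of $(x,u,q,\nu,\lambda,\omega)$, with $q\in W^{1,\infty}$ and $\nu\in L^\infty$, such that $(x,u)$ is feasible and
$$\begin{aligned}&\dot q+\nabla_xH+\psi=0,\qquad q(1)=\nabla_x\varphi_0+\nabla_xe^{\mathsf T}\lambda,\qquad\nabla_uH+\vartheta=0,\\&\nu(t)\in N_K(g+\chi_1)\ \text{a.e.},\qquad\lambda\in N_{K_1}(e+\chi_2),\qquad\omega\ge0,\quad\int(c+\chi_3)^{\mathsf T}d\omega=0.\end{aligned}$$
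Fix any reference point in the graph of $S_{\rm P}$.

**THEOREM 5.1.** *Let $K_1$ be $C^2$-cone reducible at the reference value of $e+\chi_2$. Assume that either*

(a) *$K$ is a product of copies of $\mathbf R_-$ and $\{0\}$; or*

(b) *$K$ is $C^2$-cone reducible at each of its points, and the state constraint is absent.*

*Then the following are equivalent at the reference point:*

(i) *$S_{\rm P}$ is Aubin continuous;*

(ii) *$S_{\rm P}$ has a Lipschitzian localization.*

Case (a) contains the equivalence of (i) and (ii) in [8, Theorem 5.1], with no hypothesis of optimality. In case (b) the reducing maps need not be uniform in $t$. For example, the constraint values may approach the vertex of a second-order cone along its boundary.

Part (ii) of the following lemma lets us treat arbitrary contact sets.

**LEMMA 5.1.** *Every $s_0\le0$ is removable in each of the following cases:*

(i) *$V=Z=L^\infty(0,1)$ and $C=\{\nu\ge0\}$;*

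(ii) *$V=W^{1,\infty}(0,1)$, $Z=\mathbf R\times L^\infty(0,1)$, the pairing is (8), and $C$ is the cone of nonnegative measures.*

*Proof.* (i) Let $E=\{s_0\ge-\varepsilon\}$, $C'=\{\nu\in C\mid\nu=0\text{ off }E\}$ and $\delta=\varepsilon$. Then $C'^\perp$ consists of the functions vanishing on $E$, and every function equal to $s_0$ off $E$ $\delta$-confines to $C'$. This gives (R1). For (R2), given $s\in N_{C'}(\nu)$, take $\bar s=s$ on $E$ and $\bar s=s_0$ off $E$.

(ii) We use the norm $\max\{\|s\|_\infty,\|\dot s\|_\infty\}$. For $\omega\in C$, the relation $s\in N_C(\omega)$ means that $s\le0$ and $s=0$ on $\operatorname{supp}\omega$. If $\max s_0<0$, take $C'=\{0\}$, $\delta=|\max s_0|/2$ and $\bar s=s_0$. Otherwise define
$$\hat s(t)=\max\Big\{-\varepsilon,\ \max_{\tau\in[0,1]}\big(s_0(\tau)-\varepsilon|t-\tau|\big)\Big\},\qquad E=\{\hat s=s_0\}.$$
Then $s_0\le\hat s\le0$, $\|\hat s\|\le\varepsilon$, and $E$ is nonempty and closed. Let $C'$ consist of the measures in $C$ supported in $E$, and let $\delta=\varepsilon/2$.

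The function $s_0-\hat s$ lies in $C'^\perp$, so $\operatorname{dist}(s_0,C'^\perp)\le\varepsilon$. Suppose that $s\le0$, $\|s-s_0\|\le\delta$ and $s(t)=0$. Then $s_0(t)\ge-\varepsilon$ and $s_0(\tau)-s_0(t)\le\varepsilon|t-\tau|$ for all $\tau$, so $t\in E$. This proves (R1).

Now let $s\in N_{C'}(\omega)$, so that $s\le0$ on $E$ and $s=0$ on $\operatorname{supp}\omega$. Put $\ell=\|s\|+\varepsilon$ and
$$\tilde s(t)=\max_{\tau\in E}\big(s(\tau)-\ell|t-\tau|\big),\qquad\bar s=\tilde s+s_0-\hat s .$$
Then $\bar s\le0$, $\bar s=s$ on $E$, and $\|\bar s-s_0\|\le3\ell$. For $t\notin E$, a maximizing $\tau\in E$ satisfies $\bar s(t)\le\bar s(\tau)-\ell|t-\tau|$. Hence every $s'\le0$ with $\|s'-\bar s\|\le\delta$ has $s'(t)<s'(\tau)\le0$. So $\bar s$ $\delta$-confines to $C'$, and (R2) holds with $\kappa=3$. □

*Proof of Theorem 5.1.* Only (i) ⇒ (ii) needs proof.

*Elimination of the state and costate.* Put $\pi=(h,\xi,\psi)$, $b=(\chi_1,\chi_2,\chi_3)$ and $y=(\nu,\lambda,\omega)$. Near the reference point, the state and adjoint equations determine $x$ and $q$ as $C^1$ functions of $(u,y,\pi)$ with values in $W^{1,\infty}$. Dropping $x$ and $q$ from the unknowns therefore affects neither (i) nor (ii).

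Let $G(u,\pi)=(g,e,c)\in L^\infty\times\mathbf R^l\times W^{1,\infty}$. Let $\mathcal L(u,y,\pi)$ be the cost without its $\vartheta$-term, plus $\langle G,y\rangle$. The function $\mathcal L$ is $C^2$. By (8) and the adjoint equation, its derivative in $u$ is represented by $\nabla_uH\in L^\infty$, which is a $C^1$ function of $(u,y,\pi)$. The optimality system reads
$$\vartheta+\nabla_u\mathcal L(u,y,\pi)=0,\qquad(G(u,\pi)+b,\,y)\in\Gamma,$$
where the closed set $\Gamma$ is the product of the three multiplier relations. By Property 2.2 we may replace it by (3), with $Q=\nabla^2_{uu}\mathcal L$ and $B=\nabla_uG$ at the reference point.

*Case* (a). The terminal factor of $\Gamma$ is reducible by (7). The other factors are reducible with $\Psi$ the identity. For the inequalities this follows from Lemma 5.1, and the equalities have zero normal. Corollary 2.1 gives (ii).

*Case* (b). Write the system in the form (4), as $v=Az+n$ with $z=(u,\nu,\lambda)$ and $n=(0,s)$. Translate $u$ so that its reference value is zero. Let $s_0(t)\in K$ and $\nu_0(t)$ be the reference constraint value and multiplier, and let $M$ be the Aubin constant.

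By Gronwall's inequality, the variations of $x$ and $q$ are bounded uniformly by a multiple of the $L^1$ norm of the variation of $z$. Hence
$$A=A_0+\mathcal K,\qquad \|\mathcal Kz\|_\infty\le \mathrm{const}\cdot\|z\|_1,\tag{9}$$
where $A_0$ acts only on $(u,\nu)$, as multiplication by the bounded matrix
$$A_0(t)=-\begin{bmatrix}\nabla^2_{uu}H&\nabla_ug^{\mathsf T}\\\nabla_ug&0\end{bmatrix}(t).$$

*Step 1: reducibility outside a small set of times.* For $s\in K$, let $j(s)$ be the dimension of the lineality space of $T_K(s)$. Let $\Xi,U,\mathcal D$ reduce $K$ at $s_*$, and put $\operatorname{lin}\mathcal D=\mathcal D\cap(-\mathcal D)$. For $\sigma\in\mathcal D$, the lineality space of $T_{\mathcal D}(\sigma)$ contains $\operatorname{lin}\mathcal D+\mathbf R\sigma$. Thus $j(s)\ge j(s_*)$ on $K\cap U$, and equality forces $\Xi(s)\in\operatorname{lin}\mathcal D$. In particular, $j$ is lower semicontinuous.

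Apply Lindelöf's theorem to each level set of $j$. This partitions $K$ into countably many Borel pieces. Each piece is relatively compact in the domain of one map $\Xi$ and is sent by it into the corresponding $\operatorname{lin}\mathcal D$. For $\bar s$ in such a piece, the map
$$\Xi_{\bar s}(s)=\Xi'(\bar s)^{-1}\big(\Xi(s)-\Xi(\bar s)\big)$$
reduces $K$ at $\bar s$ to the cone $T_K(\bar s)$.

Select finitely many pieces, and let $T$ be the set of times at which $s_0(t)$ lies in none of them. Let $P_Tz=(1_Tu,1_T\nu,0)$. The measure of $T$ can be made arbitrarily small, so by (9) we can arrange $\|\mathcal KP_T\|\le1/(4M)$ on $L^\infty$.

For $t\notin T$, form the map (7) from $\Xi_{s_0(t)}$. These maps are defined on balls of a common radius about $(s_0(t),\nu_0(t))$, and their derivatives are bounded and equicontinuous. Their superposition operator is therefore $C^1$ in $L^\infty([0,1]\setminus T)$. It satisfies Definition 2.2 with $\sigma_0=0$ and
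$$C=\{\nu\mid\nu(t)\in N_K(s_0(t))\ \text{a.e.}\}.$$
Here we use that normals to $C$ are computed pointwise, as one sees by testing a normal against its pointwise projection onto $N_K(s_0(t))$. Thus the part of $\Gamma$ corresponding to the times outside $T$ and to the terminal constraint is reducible.

*Step 2: a triangular system.* Replace $A$ by $A-\mathcal KP_T$. By Property 2.3, the new solution map is Aubin continuous with constant $2M$. Write $z=(z^{\rm I},z^{\rm II})$ with $z^{\rm II}=P_Tz$, and let $A^{\rm I}$ be the compression of $A$ to the first component. The new system is
$$v^{\rm I}=A^{\rm I}z^{\rm I}+n^{\rm I},\qquad v^{\rm II}=A_0z^{\rm II}+P_T\mathcal Kz^{\rm I}+n^{\rm II}.\tag{10}$$

The first equation has the form (4). Its solution map is Aubin continuous, since any of its solutions near the reference one can be completed by the reference values of $(z^{\rm II},n^{\rm II})$. By Step 1 and Corollary 2.1, its solutions are locally unique. Consequently, a small perturbation of $v^{\rm II}$ alone leaves $z^{\rm I}$ unchanged. It follows that the decoupled system $v^{\rm II}=A_0z^{\rm II}+n^{\rm II}$ has an Aubin continuous solution map in $L^\infty(T)$. Let $\rho$ be a radius for it, in the sense of (2).

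*Step 3: uniqueness on $T$.* We may assume that $T$ has positive measure. Let $(A_*,s_*,\nu_*)$ belong to the essential range $\mathcal R$ of $(A_0,s_0,\nu_0)$ on $T$; this set is compact. Call a finite-dimensional pair $(\zeta,n)=((u,\nu),(0,s))$ *admissible* if $\nu\in N_K(s)$.

Take an admissible pair within $\rho/2$ of $((0,\nu_*),(0,s_*))$ and a vector $d$ with $|d|\le\rho$. For $0<\varepsilon<\rho/2$, the set $E\subset T$ on which $(A_0,s_0,\nu_0)$ is within $\varepsilon$ of $(A_*,s_*,\nu_*)$ has positive measure. Replace the reference pair by $(\zeta,n)$ on $E$, and perturb the resulting parameter by $1_Ed$. Evaluating the new solution at a suitable $t\in E$ gives an admissible $(\zeta',n')$ with
$$|\zeta'-\zeta|\le2M|d|,\qquad A_0(t)(\zeta'-\zeta)+n'-n=d.$$
Let $\varepsilon\to0$ and pass to a convergent subsequence. The same relations then hold with $A_*$ in place of $A_0(t)$.

Thus the solution map of the finite-dimensional system with matrix $A_*$ is Aubin continuous. By Theorem 4.1 it has a Lipschitzian localization. So, for some $M_*$,
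$$|\zeta-\zeta'|\le M_*|A_*(\zeta-\zeta')+n-n'|$$
for all admissible pairs near $((0,\nu_*),(0,s_*))$. The estimate persists, with constant $2M_*$, for all matrices near $A_*$. A finite covering of $\mathcal R$ gives a radius of uniqueness that is valid for almost every $t\in T$.

Solutions of (10) are therefore locally unique, and Property 2.1 gives a Lipschitzian localization with constant $2M$. Since $2M\|\mathcal KP_T\|<1$, Property 2.3 allows us to restore the term $\mathcal KP_T$. This proves (ii). □

We next characterize the two properties explicitly. Assume that the state constraint is absent and that $K$ and $K_1$ are products of copies of $\mathbf R_-$ and $\{0\}$. Let $\Omega$ be the disjoint union of $k$ copies of $[0,1]$ and $l$ unit atoms. Regard the reference constraint value $s_0$ and the multiplier $y_0=(\nu_0,\lambda_0)$ as scalar functions on $\Omega$. For $\alpha>0$ put
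$$I_\alpha=\{s_0\ge-\alpha\},\qquad J_\alpha=\{y_0>\alpha\}\cup\{\text{equality components}\},$$
$$D_\alpha=\{y\in L^2(\Omega)\mid y=0\text{ off }I_\alpha,\ \ y\ge0\text{ on }I_\alpha\setminus J_\alpha\}.$$

By (9), $Q$ and $B$ extend to bounded operators on $L^2$. Denote by (S)$_\alpha$, (N)$_\alpha$ and (SSOSC)$_\alpha$ the conditions of Section 3 for $D=D_\alpha$. Thus (S)$_\alpha$ says that $u\mapsto Bu|_{I_\alpha}$ maps $L^2$ onto $L^2(I_\alpha)$. The spaces $U_-$ and $U_+$ consist of the $u\in L^2$ with $Bu=0$ on $I_\alpha$ and on $J_\alpha$, respectively.

**THEOREM 5.2.** *Let the state constraint be absent, and let $K$ and $K_1$ be products of copies of $\mathbf R_-$ and $\{0\}$. Then* (i) *and* (ii) *of Theorem 5.1 are equivalent to*

(iii) (S)$_\alpha$ *and* (N)$_\alpha$ *hold for some $\alpha>0$.*

*If the reference control is a local minimizer in $L^\infty$, they are also equivalent to*

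(iv) (S)$_\alpha$ *and* (SSOSC)$_\alpha$ *hold for some $\alpha>0$.*

For the problem of [8], condition (iv) is condition (iii) of Theorem 5.1 there. Hence, in that theorem, optimality of the reference point alone suffices. The shift of the reference point that opens the proof follows [9, 8]. The truncation used to pass to $L^2$ is a classical device; cf. [2].

*Proof.* Let $C_\alpha=L^2\times D_\alpha$. We regard $z=(u,y)$ as one scalar function on a finite measure space. The relation $n\in N_{C_\alpha}(z)$ is then pointwise.

(ii) ⇒ (iii). Put $\bar y=1_{J_\alpha}y_0$ and $\bar s=1_{\Omega\setminus I_\alpha}s_0$. The pair $(\bar s,\bar y)\in\Gamma$ lies within $\alpha$ of $(s_0,y_0)$. In its open $\alpha$-neighborhood in $L^\infty$, the relation $(s,y)\in\Gamma$ is equivalent to $s-\bar s\in N_{D_\alpha}(y-\bar y)$.

So, for small $\alpha$, the map $(A+N_{C_\alpha})^{-1}$, considered in $L^\infty$, has a Lipschitzian localization at $(0,0)$. By homogeneity it is a single-valued function $\mathcal Z$ on all of $L^\infty$, with some Lipschitz constant $M$.

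By Lemma 2.1, $\mathcal Z$ is the gradient of $\Phi(v)=w(\mathcal Z(v),v)$. Compute $\Phi(v+d+\varepsilon d')-\Phi(v+d)-\Phi(v+\varepsilon d')+\Phi(v)$ in two ways:
$$\varepsilon\int_0^1\langle d',\mathcal Z(v+d+\tau\varepsilon d')-\mathcal Z(v+\tau\varepsilon d')\rangle\,d\tau=\int_0^1\langle d,\mathcal Z(v+\varepsilon d'+\tau d)-\mathcal Z(v+\tau d)\rangle\,d\tau .$$
The right side is at most $\varepsilon M\|d\|_1\|d'\|_\infty$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we find that $\mathcal Z$ is $M$-Lipschitz in the $L^1$ norm too.

Split $d$ into its truncation at height $\theta$ and the remainder. Applying the $L^\infty$ bound to the first part and the $L^1$ bound to the second, we get
$$\int\big(|\mathcal Z(v+d)-\mathcal Z(v)|-M\theta\big)_+\le M\int(|d|-\theta)_+ .$$
Integration over $\theta>0$ gives $\|\mathcal Z(v+d)-\mathcal Z(v)\|_2\le M\|d\|_2$.

The graph of $N_{C_\alpha}$ is closed in $L^2\times L^2$. Its bounded elements are dense in it, since a pair may be set to zero wherever it is large. Therefore
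$$\|z-z'\|_2\le M\|A(z-z')+n-n'\|_2\quad\text{whenever } n\in N_{C_\alpha}(z),\ n'\in N_{C_\alpha}(z').\tag{11}$$
The range of $A+N_{C_\alpha}$ is then closed in $L^2$ and contains $L^\infty$, so it is all of $L^2$. Theorem 3.1 gives (iii).

(iii) ⇒ (ii). By Theorem 3.1, $A+N_{C_\alpha}$ maps onto $L^2$, and (11) holds for some $M$. Let $C_\alpha(t)$ be the finite-dimensional cone constraining $(u(t),\nu(t))$. It takes only finitely many values. So almost every $t$ is both a Lebesgue point of $A_0$ and a density point of $\{\tau\mid C_\alpha(\tau)=C_\alpha(t)\}$.

Let $E$ be the intersection of this set with a short interval centered at such a $t$. Apply (11) to pairs that are constant on $E$ and zero elsewhere. By (9), the $\mathcal K$-term is $O(|E|)$. Dividing by $|E|^{1/2}$ and shrinking the interval, we obtain
$$|\zeta-\zeta'|\le M|A_0(t)(\zeta-\zeta')+n-n'|\quad\text{whenever }n\in N_{C_\alpha(t)}(\zeta),\ n'\in N_{C_\alpha(t)}(\zeta').$$

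Now let $z,z'$ be the $L^2$ solutions for bounded $v,v'$. The last estimate, together with (9) and (11), gives
$$\|z-z'\|_\infty\le\mathrm{const}\cdot(\|v-v'\|_\infty+\|z-z'\|_2)\le\mathrm{const}\cdot\|v-v'\|_\infty .$$
Taking $v'=0$ shows that $z$ is bounded. So $\mathcal Z$ is again defined and Lipschitz on $L^\infty$. In the open $\alpha$-neighborhood of $(s_0,y_0)$, the relation $(s,y)\in\Gamma$ is equivalent to $s\in N_{D_\alpha}(y)$. This proves (ii).

(iii) ⇔ (iv). Clearly (iv) implies (iii). Suppose that (iii) holds and that the reference control $u_0$ is a local minimizer. By Remark 3.1, it suffices to show that $Q\ge0$ on $U_-$.

Let $A_\alpha$ be the compression of $A$ to $L^2\times L^2(I_\alpha)$; it is invertible by (iii). For $v$ near $A(0,1_{I_\alpha})$ in $L^\infty$, the multiplier component of $\mathcal Z(v)$ is positive on $I_\alpha$, so the normal vanishes there. By linearity, $A_\alpha^{-1}$ preserves boundedness. In particular, $u\mapsto Bu|_{I_\alpha}$ is surjective between the $L^\infty$ spaces. Also $U_-\cap L^\infty$ is dense in $U_-$: in the identity $(u,0)=A_\alpha^{-1}(-Qu,0)$, valid for $u\in U_-$, approximate $Qu$ by bounded functions.

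Let $u\in U_-\cap L^\infty$. Lyusternik's theorem gives controls $u_\tau=u_0+\tau u+o(\tau)$ in $L^\infty$ along which the constraints keep their reference values on $I_\alpha$. Since $s_0<-\alpha$ off $I_\alpha$, these controls are feasible for small $\tau$. Since $y_0$ vanishes off $I_\alpha$, the increment of the cost equals that of the Lagrangian, which is $\frac12\tau^2\langle Qu,u\rangle+o(\tau^2)$. Hence $\langle Qu,u\rangle\ge0$, and by density this holds on all of $U_-$. □
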